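# The Price of Authenticating a Whole Model: A Sharp Threshold for Black-Box Unforgeable Fingerprinting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi fingerprint training algorithms that add Gaussian noise to $n$ weights and may then train further weights on top of them. Their unforgeability proof treats the case with no further weights. We show that the general case is obstructed, and we determine the size of the obstruction for black-box schemes.

Suppose the further weights are an $L$-Lipschitz function of the noisy ones, and each group has at least $\lambda$ weights, where $\lambda$ is the security parameter. The verifier must accept within distance $\Delta$ of an issued model and reject beyond distance $\Lambda\Delta$. Assume that one-way functions exist, that $\Lambda$ exceeds an absolute constant, and that $\Delta$ is below the norm of the noise by a factor $\lambda^{\Omega(1)}$. Then an undetectable scheme that uses training as a black box exists **if and only if**
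$$n\Lambda/L=\omega(\log\lambda).$$
The lower bound is unconditional, and its training algorithm uses an efficiently simulatable oracle. Assuming correlation-intractable hashing, we also show that no polynomial $\Lambda$ is achievable for all noisy training algorithms, even by schemes that read the training code.

The construction rests on a new tool, *steering*. By re-running the second stage of training polynomially many times, it places the entire model near a secret periodic set while preserving its distribution.

## Contents

1. Introduction
2. Technical Overview
3. Preliminaries
4. New Definitions
5. Unforgeable Fingerprinting for Stable Training
6. Lower Bounds

## 1 Introduction

A fingerprint lets the holder of a key decide whether a vector of weights came from a given provider. To support accountability, it must recognize lightly modified models and must never blame the provider for substantially different ones. Lin and Shahabi [LS26] formalize these requirements as *robustness* and *unforgeability*. They also require *undetectability*: without the key, fingerprinted training looks like ordinary training.

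Their schemes apply to training in two stages. The first produces a noisy *body* $x=w+g\in\mathbb R^n$, where $g$ is Gaussian with standard deviation $\sigma$ in each coordinate. The second trains a *head* $H(x)$ on top of it. Random feature models have this form, as does any procedure that trains new layers over a frozen, noised backbone.

Their unforgeability theorem [LS26, Theorem 6.1] is stated for this whole class. It is proved for an empty head, and the general case is said to follow in the same way [LS26, Section 6.2]. That is so if distance is measured on the body alone. But their tag is computed before the head exists, so the head can be replaced without affecting verification. In a random feature model, the head contains everything that was learned.

The natural repair is circular. A tag for the head must be stored in the noise, and changing the noise changes the head. We ask whether any scheme can escape this circle.

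**Our model.** We use the security games of [LS26], with Euclidean distance on all the weights. A scheme has *radius* $\Delta$ and *gap* $\Lambda$ if it accepts within distance $\Delta$ of an issued model and rejects beyond distance $\Lambda\Delta$ from all of them. Training is *$L$-stable* if $H$ is $L$-Lipschitz. A *black-box* scheme may evaluate $H$ polynomially many times. As in [LS26], the verifier sees only the key and the candidate weights. Body and head each have at least $\lambda$ coordinates.

### 1.1 Our results

**Theorem 1.1** (Sharp threshold, informal version of Theorems 5.5 and 6.2). *Assume one-way functions exist. Let $\Delta\le\sigma\sqrt n/\lambda^{\alpha}$ for a constant $\alpha>0$, and let $\Lambda$ exceed an absolute constant. An undetectable black-box scheme for $L$-stable training with radius $\Delta$ and gap $\Lambda$ exists if and only if $n\Lambda/L=\omega(\log\lambda)$.*

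The "only if" direction needs no assumption and no restriction on $\Delta$ or $\Lambda$. Its training algorithm calls an efficiently simulatable oracle. The range of $\Delta$ includes all the radii obtained in [LS26].

A constant gap is therefore possible exactly when $L=o(n/\log\lambda)$. This allows considerable instability. For example, suppose the loss is convex in the head, and its gradient with respect to the head is $\beta$-Lipschitz in each of the head and the body. A gradient step of size $1/\beta$ is then nonexpansive in the head and $1$-Lipschitz in the body. So $S$ steps from a fixed initialization are $S$-stable, and a constant gap is available for any $S=o(n/\log\lambda)$.

Our second result shows that reading the training code does not remove the obstruction.

**Theorem 1.2** (Arbitrary schemes, informal version of Theorem 6.3). *Assume correlation-intractable hash functions exist. If $n^{3/2}\Lambda/L=O(\log\lambda)$, there is a polynomial-time $L$-stable training algorithm for which no undetectable scheme has radius $\Delta$ and gap $\Lambda$.*

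Every polynomial $\Lambda$ meets this condition for some polynomial $L$. Under this assumption, the conclusion of [LS26, Theorem 6.1] is thus false when distance is measured on all the weights, whatever construction is used. Their robustness results, and their unforgeability result for an empty head, are unaffected.

**New tool: steering.** Given a Lipschitz function $H$ and a random periodic test on the whole model, we sample a Gaussian $x$ such that $(x,H(x))$ passes the test (Proposition 5.4). Averaged over the test, $x$ has exactly the prescribed law. The test also separates nearby from distant candidates, even if an unbounded adversary chooses them after seeing the model. The procedure evaluates $H$ a large polynomial number of times, so it is a feasibility result.

### 1.2 Related work

**Unforgeable marks.** The closest work is [LS26]. Robust unforgeability was introduced for language models by Lin, Shahabi and Song [LSS26]. There, each block of text carries a signature of the preceding block, and the last block is exempt from the guarantee [LSS26, Remark 1.6]. A head plays the role of a last block that has no noise of its own. Deriving the randomness of each output from a recoverable seed, as we do, is an idea used in [AACD+25, LS26].

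**Impossibility results.** The negative results of [BGIR+12, CGZ26] concern the removal of marks. Ours hold for training algorithms that do have robust fingerprints. We use correlation intractability [CGH04] for its usual purpose, which is to prevent a party from choosing an input that anticipates its own hash. Our hard functions use random partitions into balls [CCGG+98, KORW08].

**Techniques.** Steering uses a discrete form of Clark's martingale representation [Cla70]. Estimated conditional expectations were used to guide a random process in [EMM20]. Our test resembles the pancakes of [BRST21, LS26] and random Fourier features [RR07]. The seed carrier of Section 5.1 combines standard ideas: dithered quantization [CW01], rejection sampling [HLA02], and pseudorandom codes for subconstant noise [GG25].

## 2 Technical Overview

**Why can the head not be signed?** Divide the space of bodies into cells of radius $\Delta$. Give each cell a random label, and let the head be that label. An adversary may move the body to the center $c$ of its cell, so robustness forces the verifier to accept $c$ with its true label. Unforgeability forces it to reject $c$ with almost every other label. The fingerprinter must therefore find a cell whose random label lies in a negligible set that the verifier fixed in advance. Polynomially many trials do not suffice.

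To make the head $L$-Lipschitz, we fade it to zero in a boundary layer of width about $\Lambda\Delta/L$. A fraction $\exp(-\Theta(n\Lambda/L))$ of a ball lies outside this layer. If that fraction is non-negligible, undetectability prevents the fingerprinter from avoiding it.

**Why is retraining not enough?** One could train a head, embed its tag in the body, and retrain. Up to factors depending on $\lambda$, embedding moves the body by $\Delta/\sqrt n$. The head may then move by $L\Delta/\sqrt n$, which misses the lower bound by a factor $\sqrt n$.

**How to use an unstable head?** We generate a small part of the noise as a random walk. We wait until the remaining uncertainty about the final model is a constant multiple of $\Delta$, and then correlate the remaining steps with the secret test.

If the head has stopped varying by then, the body can be moved without disturbing it. If the head still varies, the Lipschitz bound forces the variation to be spread over many directions, so the head itself can carry the mark. One matrix, built from the Jacobian of the expected final head, handles both cases. It supports $\Theta(n/L)$ periodic constraints, and negligible error requires $\omega(\log\lambda)$ of them.

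## 3 Preliminaries

**Notation.** The parameters $n,d,\sigma,L,\Delta,\Lambda$ are positive, efficiently computable functions of $\lambda$. They and their reciprocals are polynomially bounded, and $n,d\ge\lambda$. Adversaries are non-uniform probabilistic polynomial-time (PPT) algorithms. As in [LS26], we treat real arithmetic and sampling from continuous distributions as exact. Asymptotic inequalities are claimed for sufficiently large $\lambda$.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a random $Y$, put $[\![Y]\!]=(\mathbb E\|Y\|^n)^{1/n}$. Markov's inequality gives
$$\Pr\big[\|Y\|>2[\![Y]\!]\big]\le 2^{-n}.\tag{1}$$
For $G\sim\mathcal N(0,I_n)$ we have $\mathbb E\|G\|^{2n}=\prod_{j=0}^{n-1}(n+2j)$. Hence $[\![\,\|G\|^2]\!]\le3n$ and $[\![G]\!]\le\sqrt{3n}$.

**Fact 3.1** (Gaussian concentration [BLM13]). *If $G$ is a standard Gaussian vector and $f$ is real-valued and $b$-Lipschitz, then $\operatorname{Var}f(G)\le b^2$ and $\Pr[|f(G)-\mathbb Ef(G)|>t]\le2e^{-t^2/(2b^2)}$.*

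In particular, a centered Gaussian in $\mathbb R^m$ with covariance at most $I$ has norm at most $2\sqrt m$, except with probability $2e^{-m/2}$.

**Fact 3.2** (Burkholder [Bur88]). *For martingale differences $Y_t$ in a Hilbert space and $p\ge2$, the $L^p$ norm of $\sum_tY_t$ is at most $p-1$ times that of $(\sum_t\|Y_t\|^2)^{1/2}$.*

Together with Minkowski's inequality, this yields
$$\Big[\!\!\Big[\sum_tY_t\Big]\!\!\Big]\le n\Big(\sum_t[\![Y_t]\!]^2\Big)^{1/2}.\tag{2}$$

**Cryptography.** One-way functions imply pseudorandom functions (PRFs) [GGM86, HILL99]. The following assumption is used only in Theorem 6.3.

**Assumption 3.3** (Correlation intractability [CGH04]). *For every polynomial input length, there is an efficient keyed hash family $\mathsf{Hash}_{\mathsf{hk}}$ with $\lambda$-bit outputs and the following property. Let $\mathcal R$ be any sequence of relations in which every input is related to at most a $\mathrm{negl}(\lambda)$ fraction of outputs. Given a random $\mathsf{hk}$, an adversary finds $j$ with $(j,\mathsf{Hash}_{\mathsf{hk}}(j))\in\mathcal R$ only with negligible probability.*

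Keys may be longer than inputs. Correlation-intractable families for all such relations have been built from strong, exponential forms of key-dependent-message security [CCRR18].

## 4 New Definitions

**Definition 4.1** (Stable training). A *noisy training algorithm* uses its specification and data to sample $w\in\mathbb R^n$ and an efficiently computable map $H:\mathbb R^n\to\mathbb R^d$. It then draws $x\sim\mathcal N(w,\sigma^2I)$ and outputs $(x,H(x))$. It is *$L$-stable* if $H$ is always $L$-Lipschitz.

The first part is [LS26, Definition 5.1], with the coins and data samples of the second stage drawn in advance and with $\sigma$ rescaled by $\sqrt{2\pi}$.

**Definition 4.2** (Security). A scheme $(\mathsf{Gen},\mathsf{FP},\mathsf{Ver})$ is *$(\Delta,\Lambda)$-secure* if the following hold for a random key $\mathsf{sk}$ and every adversary that adaptively requests models.

- *Undetectability.* It distinguishes fingerprinted training from ordinary training with negligible advantage.
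- *Robustness.* With negligible probability, it outputs a rejected $y\in\mathbb R^{n+d}$ within distance $\Delta$ of an issued model.
- *Unforgeability.* With negligible probability, it outputs an accepted $y$ at distance more than $\Lambda\Delta$ from all issued models.

Correctness and soundness are special cases of the last two conditions.

**Definition 4.3** (Black-box schemes). In a *black-box scheme*, $\mathsf{FP}$ receives $\mathsf{sk}$, $w$ and oracle access to $H$, while $\mathsf{Gen}$ and $\mathsf{Ver}$ have no access to the training algorithm. The scheme must be secure for every $L$-stable training algorithm. This includes algorithms that call a *simulatable oracle*, to which the adversary also has access. Such an oracle is a random function whose answers a stateful PPT algorithm can sample on demand, with negligible statistical error.

The oracle stands for the data and specification, which the verifier never receives. Since it is simulatable, it cannot help to break any cryptographic assumption. The schemes of [LS26] access training in this way, with one evaluation of $H$.

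## 5 Unforgeable Fingerprinting for Stable Training

We first show how to carry a short seed in the body. We then develop steering, which uses a fresh test for each model. The final scheme derives the test from the seed.

### 5.1 Carrying a seed

A *carrier* with noise level $\sigma$ and radius $R$ consists of a key distribution and keyed PPT algorithms $\mathsf{Emb}(w,r)$ and $\mathsf{Dec}(y)$, for messages $r\in\{0,1\}^k$, with two properties:

1. The oracle $\mathsf{Emb}$ is indistinguishable from one that returns fresh samples of $\mathcal N(w,\sigma^2I)$.
2. An adversary with this oracle has negligible probability of finding $y$ within distance $R$ of the answer to a query $(w,r)$ such that $\mathsf{Dec}(y)\ne r$.

**Lemma 5.1.** *Assume one-way functions exist, and fix $0<\beta\le1/3$. There is a carrier with $k=\lceil\lambda^\beta\rceil$ and $R=\sigma\sqrt n/(16k\log\lambda)$.*

*Proof.* Let $\eta=\sigma/\log\lambda$. Fix $2k^2$ disjoint groups of at least $n/(4k^2)$ coordinates each. The key contains a PRF $f:\{0,1\}^k\to\{0,1\}^k$. For each group it also contains a uniform coordinate $i$ and a uniform offset $o_i\in[0,2\eta)$. The *bits* of a vector $y$ are the $2k^2$ values $\lfloor(y_i+o_i)/\eta\rfloor\bmod2$.

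The embedder forms $k$ ciphertexts $(\nu,f(\nu)\oplus r)$ with independent uniform nonces $\nu$. By coordinatewise rejection, it samples $x\sim\mathcal N(w,\sigma^2I)$ conditioned on its bits spelling these ciphertexts. The decoder decrypts all $k$ ciphertexts and returns the most frequent result.

For an unconditioned Gaussian, every bit has negligible bias, whatever $w_i$ and $o_i$ are. Indeed, Gaussian smoothing multiplies the $j$th harmonic of the square wave by $\exp(-\pi^2j^2\sigma^2/(2\eta^2))$. The ciphertexts are pseudorandom, so property 1 holds even for a distinguisher that knows the coordinates and offsets.

Such a distinguisher can test whether some answer $x$ within distance $R$ of $y$ differs from $y$ in at least $k/2$ bits. We may therefore bound the probability of this event using true Gaussian answers. The coordinates and offsets are then independent of $x$ and $y$. The bits differ independently, and the expected number of differences is at most
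$$\frac{4k^2}{n}\cdot\frac{\|x-y\|_1}{\eta}\le\frac{4k^2R}{\eta\sqrt n}=\frac k4.$$
By a Chernoff bound, the event has probability at most $e^{-k/12}$ per answer. Outside it, a majority of the ciphertexts are intact. ∎

The lemma uses short nonces, so it does not improve on the concrete security of [LS26]. Their embedding can be used in its place, at their radius.

### 5.2 Steering a model onto a periodic test

In this subsection we fix $\varepsilon=1/100$ and assume
$$\sigma\sqrt n\ge4,\qquad \sqrt n\le L=o(n/\log\lambda).\tag{3}$$
Set
$$\ell=\Big\lfloor\frac{\varepsilon^2n}{40L}\Big\rfloor,\qquad \tau^2=\frac{2\varepsilon^2}{Ln},\qquad N=n^8,\qquad\delta=\frac{\tau}{\sqrt N},\qquad s_t=\delta\sqrt{N-t}.$$
Then $\ell=\omega(\log\lambda)$, $\tau^2\le\sigma^2/2$ and $\tau L=\varepsilon\sqrt{2L/n}\le1$.

A *random test* consists of a matrix $\Xi\in\mathbb R^{\ell\times(n+d)}$ of independent standard Gaussians and an independent uniform $\theta\in[-\pi,\pi)^\ell$. A vector $y$ *passes* if
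$$\frac1\ell\sum_{j=1}^\ell\cos\big((\Xi y+\theta)_j\big)\ge\frac12.$$

We will run a walk $x_t=x_{t-1}+\delta G_t$ for $N$ steps. For $G\sim\mathcal N(0,I_n)$, define
$$u_t(x)=\mathbb E\,H(x+s_tG),$$
$$F_t(x;G)=\big(\sqrt L\,s_tG,\ H(x+s_tG)-u_t(x)\big),\qquad W_t(x)=\mathbb E\|F_t(x;G)\|^2.$$
Here $u_t$ predicts the final head. The quantity $W_t$ measures the remaining uncertainty, with weight $L$ on the body.

**Estimates.** Let $D=H(x+s_tG)-H(x)$, and let $D'$ be an independent copy. Then
$$u_t(x)=H(x)+\mathbb ED,\qquad W_t(x)=Lns_t^2+\tfrac12\mathbb E\|D-D'\|^2,$$
and for $t<N$ the Jacobian is $\nabla u_t(x)=\mathbb E[DG^\top]/s_t$. We estimate each expectation by averaging $N$ samples, using fresh coins for every estimate.

By (2), an average of $N$ copies of $Y$ has error at most $2[\![Y]\!]/n^3$ in $[\![\cdot]\!]$. Also $\|D\|\le Ls_t\|G\|\le\|G\|$. The errors in $[\![\cdot]\!]$ are therefore
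$$O(n^{-2})\ \text{ for }u_t\text{ and }W_t,\qquad\text{at most }6L/n^2\ \text{ for }\nabla u_t.\tag{4}$$
We truncate the singular values of each Jacobian estimate at $L$. This is the projection onto a convex set containing the true Jacobian, so (4) still holds.

**Algorithm $\mathsf{Steer}^H(x_0;\Xi,\theta)$**

1. *Wait.* Take steps with fresh standard Gaussians $G_t$ until the first time $T$ at which the estimate of $W_T(x_T)$ is at most $\varepsilon^2$. If $T=N$, return $x_N$.
2. *Aim.* Let $\hat u$ estimate $u_T(x_T)$, and put $m=(x_T,\hat u)$. Let $\phi\in[-\pi,\pi)^\ell$ equal $\Xi m+\theta$ modulo $2\pi$. Set
$$a=-\phi/\|\phi\|,\qquad\kappa=\|\phi\|/\varepsilon^2,\qquad\xi=\Xi^\top a.$$
Sample independent standard Gaussian vectors $\xi_{T+1},\dots,\xi_N$, conditioned on their sum being $\sqrt{N-T}\,\xi$.
3. *Steer.* For $t=T+1,\dots,N$, let $A_t$ estimate $\nabla u_t(x_{t-1})$, except that $A_N=0$. With a fresh standard Gaussian $G'_t$, take the step given by
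$$B_t=\kappa s_T\begin{pmatrix}LI_n\\A_t\end{pmatrix},\qquad G_t=B_t^\top\xi_t+(I-B_t^\top B_t)^{1/2}G'_t.$$
4. Return $x_N$.

Step 1 ends because $W_N$ and its estimate are zero. The square root in Step 3 exists because
$$\|B_t\|_{\rm op}\le\frac{\pi\sqrt\ell}{\varepsilon^2}\cdot\sqrt2\,\tau L=\frac{2\pi}{\varepsilon}\sqrt{\frac{\ell L}{n}}\le\frac{2\pi}{\sqrt{40}}<1.$$

For the analysis, fix $x_0$ and an $L$-Lipschitz $H$, and let the test be random. Write
$$X=(x_N,H(x_N)),\qquad h=\delta\sum_{t>T}A_tG_t,\qquad q=\big(L(x_N-x_T),\,h\big).$$
The first lemma describes the joint law of the walk and the test. It does not depend on the estimates being accurate.

**Lemma 5.2** (Exact law). *The steps $G_1,\dots,G_N$ are independent standard Gaussians, independent of the coins of the estimates. Conditioned on the steps, these coins and $\phi$, if $T<N$ then $\Xi$ is distributed as*
$$-\frac{\phi q^\top}{\varepsilon^2}+a\zeta^\top+(I-aa^\top)\Xi',$$
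*where $\Xi'$ is a standard Gaussian matrix and $\zeta$ is an independent centered Gaussian with covariance at most $I$.*

*Proof.* Condition on the coins of all estimates. Step 1 takes fresh steps and does not use the test. Since $\theta$ is uniform, $\phi$ is independent of $\Xi$ and Step 1. Condition also on Step 1 and $\phi$. Now $\xi$ is standard Gaussian and independent of $(I-aa^\top)\Xi$. Hence the $\xi_t$ are independent standard Gaussians, independent of that matrix.

The matrix $B_t$ is determined by the earlier steps. Given the past, $\xi_t$ and $G_t$ are jointly Gaussian, each is standard, and $\mathbb E[\xi_tG_t^\top]=B_t$. We obtain the same process by drawing $G_t$ afresh and setting
$$\xi_t=B_tG_t+(I-B_tB_t^\top)^{1/2}\zeta_t$$
for a fresh standard Gaussian $\zeta_t$. This proves the first claim.

In this description the $\zeta_t$ never affect the walk. Sum over $t$, divide by $\sqrt{N-T}$, and use $s_T=\delta\sqrt{N-T}$. The result is $\xi=\kappa q+\zeta$, with $\zeta$ as stated. Finally, $\Xi=a\xi^\top+(I-aa^\top)\Xi$ and $\kappa a=-\phi/\varepsilon^2$. ∎

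Next we show that the term $-\phi q^\top/\varepsilon^2$ has the right size to cancel the phase $\phi$.

**Lemma 5.3** (Accuracy). *Except with negligible probability, $T<N$ and*
$$\|X-m\|\le2\varepsilon,\qquad\|h\|\le2\varepsilon,\qquad|\langle q,X-m\rangle-\varepsilon^2|\le3\varepsilon^3.$$

*Proof.* Each assertion below fails with negligible probability, uniformly in $x_0$ and $H$.

*The stopping time.* By (1) and (4), all estimates of $W_t$ and $u_T$ have error $o(1)$. By Fact 3.1, $\|G_t\|\le2\sqrt n$ for all $t$. We have $|s_t-s_{t-1}|\le\delta$, and centering is a contraction in $L^2$. The triangle inequality in $L^2$ therefore gives
$$\Big|\sqrt{W_t(x_t)}-\sqrt{W_{t-1}(x_{t-1})}\Big|\le\delta\sqrt{Ln}+L\delta\big(\|G_t\|+\sqrt n\big)=o(1),$$
where we used $L\delta\le N^{-1/2}$. The initial estimate is at least $Ln\tau^2=2\varepsilon^2$, so $T\ge1$. The stopping rule at times $T-1$ and $T$ now gives $\sqrt{W_T(x_T)}=\varepsilon+o(1)$. In particular, $T<N$.

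*The remaining displacement.* Given the history up to time $T$, we have $x_N-x_T=s_TG$ for a standard Gaussian $G$. The function $f(G)=\|F_T(x_T;G)\|$ has second moment $W_T(x_T)$. Its Lipschitz constant is at most $\sqrt2\,\tau L=2\varepsilon\sqrt{L/n}=o(1)$. By Fact 3.1 its mean is $\varepsilon+o(1)$, and
$$|f(G)-\varepsilon|\le\varepsilon^2+o(1)\tag{5}$$
except with probability $2\exp(-\varepsilon^2n/(8L))$. This is negligible by (3).

*The linearization.* We work without conditioning on the preceding events. Define $A_t$ by the rule of Step 3 for every $t$, and let
$$Y_t=u_t(x_t)-u_{t-1}(x_{t-1})-\delta A_tG_t.$$
Reveal the coins of the estimates first, and then the steps one at a time. Since $u_{t-1}(x)=\mathbb E\,u_t(x+\delta G)$, the variables $\mathbf 1_{t>T}Y_t$ are martingale differences. Their sum is $H(x_N)-u_T(x_T)-h$.

For $t<N$, the Jacobian $\nabla u_t$ is a Gaussian average of $\nabla H$, which exists almost everywhere and has operator norm at most $L$. The densities of $\mathcal N(x,s_t^2I)$ and $\mathcal N(x',s_t^2I)$ differ by at most $\|x-x'\|/s_t$ in $L^1$. So $\nabla u_t$ is $(L/s_t)$-Lipschitz in operator norm. The Taylor remainder
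$$R_t=u_t(x_t)-u_t(x_{t-1})-\delta\nabla u_t(x_{t-1})G_t$$
consequently satisfies $\|R_t\|\le L\delta\|G_t\|^2/(2\sqrt{N-t})$. Moreover,
$$Y_t=R_t-\mathbb E[R_t\mid x_{t-1}]+\delta\big(\nabla u_t(x_{t-1})-A_t\big)G_t.$$
Using (4) and the independence of $G_t$ from the past, we get
$$[\![Y_t]\!]\le N^{-1/2}\Big(\frac{3n}{\sqrt{N-t}}+\frac{6\sqrt3}{n^{3/2}}\Big)\qquad(t<N).$$
For the last step, the Lipschitz bound gives $[\![Y_N]\!]\le2\sqrt{3n/N}$. Hence $\sum_t[\![Y_t]\!]^2=O(n^{-3})$. By (2) and (1),
$$\|H(x_N)-u_T(x_T)-h\|=O(n^{-1/2}).$$

Thus $h$ and $H(x_N)-\hat u$ are both within $o(1)$ of the second component of $F_T(x_T;G)$. It follows that $\|h\|$ and $\|X-m\|$ are at most $f(G)+o(1)$, and that $\langle q,X-m\rangle=f(G)^2+o(1)$. Now apply (5). ∎

**Proposition 5.4** (One-time security). *Fix $w$ and an $L$-Lipschitz $H$. Run $\mathsf{Steer}$ with a random test and an independent $x_0\sim\mathcal N(w,(\sigma^2-\tau^2)I)$. Then $x_N\sim\mathcal N(w,\sigma^2I)$.*

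*Let $y$ be any randomized function of $X$. The following hold except with negligible probability, uniformly in $w$, $H$ and that function:*

1. *$\|x_N-x_0\|\le\varepsilon^2$.*
2. *If $\|y-X\|\le\varepsilon^2$, then $y$ passes.*
3. *If $\|y-X\|>4$, then $y$ fails.*

*Proof.* Lemma 5.2 gives the law of $x_N$. With Fact 3.1, it also gives $\|x_N-x_0\|\le2\tau\sqrt n=o(1)$, which proves item 1.

Condition on the walk, the coins of the estimates, $\phi$ and $y$. The vector $y$ depends on the run only through $x_N$, so Lemma 5.2 still describes $\Xi$. Modulo $2\pi$, the vector $\Xi y+\theta$ equals $\phi+\Xi(y-m)$, which is distributed as
$$\Big(1-\frac{\langle q,y-m\rangle}{\varepsilon^2}\Big)\phi+\langle\zeta,y-m\rangle a+\|y-m\|(I-aa^\top)\gamma.\tag{6}$$
Here $\gamma\sim\mathcal N(0,I_\ell)$ is independent of $\zeta$.

*Nearby candidates.* Write $y-X=(v_1,v_2)$, and suppose its norm is at most $\varepsilon^2$. We first bound $\langle q,y-X\rangle$, without the conditioning above. Let $g=x_N-w$. For each fixed $t$, Gaussian regression gives
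$$x_N-x_t=(s_t^2/\sigma^2)\,g+e_t,$$
where $e_t$ is a centered Gaussian with covariance at most $\tau^2I$. It is independent of $g$, and hence of $y-X$. When $\|g\|\le2\sigma\sqrt n$,
$$L\frac{s_t^2}{\sigma^2}|\langle g,v_1\rangle|\le\frac{4\varepsilon^4}{\sigma\sqrt n}\le\varepsilon^4.$$
Given $y-X$, the Gaussian $L\langle e_t,v_1\rangle$ has variance at most $2\varepsilon^6L/n$. It exceeds $\varepsilon^3$ in absolute value with probability at most $2e^{-n/(4L)}$. A union bound over $t$ gives $L|\langle x_N-x_T,v_1\rangle|\le2\varepsilon^3$.

Lemma 5.3 gives $|\langle h,v_2\rangle|\le2\varepsilon^3$. Combining these bounds with the rest of that lemma,
$$|\langle q,y-m\rangle-\varepsilon^2|\le7\varepsilon^3,\qquad\|y-m\|\le3\varepsilon.$$
The last two terms of (6) form a centered Gaussian with covariance at most $\|y-m\|^2I$. Except with probability $2e^{-\ell/2}$, the norm of (6) is therefore at most $(7\pi+6)\varepsilon\sqrt\ell<\sqrt\ell$. Since $\cos t\ge1-t^2/2$, the vector $y$ passes.

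*Distant candidates.* If $\|y-X\|>4$, then $b=\|y-m\|\ge3$ by Lemma 5.3. Condition also on $\zeta$, so that (6) is a fixed vector plus $b(I-aa^\top)\gamma$.

Delete a coordinate $j$ with $a_j^2\ge1/\ell$. The remaining coordinates of $(I-aa^\top)\gamma$ have covariance at most $I$, with determinant $a_j^2$. Their density is thus at most $\sqrt\ell$ times the standard Gaussian density. Under the standard Gaussian law, the corresponding cosines are independent, with means at most $e^{-b^2/2}<1/4$. The deleted coordinate contributes at most $1/\ell$ to the average. By Hoeffding's inequality, $y$ passes with probability at most $\sqrt\ell\,e^{-\Omega(\ell)}$. ∎

### 5.3 Fingerprinting construction

Let $C=4/\varepsilon^2$.

**Theorem 5.5.** *Assume one-way functions exist. Suppose that $\Lambda\ge C$, that $n\Lambda/L=\omega(\log\lambda)$, and that $\Delta\le\sigma\sqrt n/\lambda^\alpha$ for a constant $\alpha>0$. Then there is a $(\Delta,\Lambda)$-secure black-box scheme for $L$-stable training.*

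*The last condition may be relaxed to $\Delta\le\sigma\sqrt n/C$, given a carrier with noise level $\sigma$, radius $3\Delta$ and $k=\omega(\log\lambda)$.*

*Proof.* Under the first condition on $\Delta$, Lemma 5.1 with $\beta=\min\{\alpha/2,1/3\}$ supplies such a carrier. So it suffices to prove the second statement.

**Normalization.** Multiply all weights by $\varepsilon^2/\Delta$, and multiply the head by a further factor $C/\Lambda\le1$. Distances at most $\Delta$ become at most $\varepsilon^2$, and distances above $\Lambda\Delta$ become more than $4$. The new noise level satisfies $\sigma\sqrt n\ge4$. We may take $\max\{CL/\Lambda,\sqrt n\}$ as the new Lipschitz bound, so (3) holds.

We work in these units. Rescale the carrier to noise level $\sqrt{\sigma^2-\tau^2}\ge\sigma/\sqrt2$. Its radius is then at least $2\varepsilon^2$.

**The scheme.** The key consists of a carrier key and an independent PRF key. For a seed $r$, let $(\Xi_r,\theta_r)$ be the test sampled with coins $\mathsf{PRF}(r)$.

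- $\mathsf{FP}$ draws $r\leftarrow\{0,1\}^k$ and $x_0\leftarrow\mathsf{Emb}(w,r)$. It computes $x\leftarrow\mathsf{Steer}^H(x_0;\Xi_r,\theta_r)$ and outputs $(x,H(x))$.
- $\mathsf{Ver}$ decodes a seed $r$ from the body of $y$. It accepts if $y$ passes the test $(\Xi_r,\theta_r)$.

**Undetectability.** Replace the PRF by a random function. Seeds collide with negligible probability, so we may give each query an independent random test. Then replace the outputs of the carrier by Gaussians. Call the result the *ideal game*. By Proposition 5.4, its answers are distributed exactly as in ordinary training. If training uses a simulatable oracle, every reduction here and below simulates it.

**The bad event.** Let $\mathsf{Bad}$ be the event that one of the three conclusions of Proposition 5.4 fails for some query and the adversary's final output $y$.

In the ideal game, consider one query. Fix the oracle, the earlier history, and that query's $w$ and $H$. The rest of the game produces $y$ as a randomized function of that query's answer. By a union bound, $\mathsf{Bad}$ has negligible probability. Both reductions above can test $\mathsf{Bad}$, since doing so requires no decoding. It is therefore negligible in the real game too.

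**Robustness.** Suppose $y$ is within $\varepsilon^2$ of an issued model and $\mathsf{Bad}$ does not occur. The body of $y$ is within $2\varepsilon^2$ of the corresponding $x_0$. By property 2 of the carrier, the verifier recovers that model's seed, except with negligible probability. By item 2 of Proposition 5.4, it accepts.

**Unforgeability.** Suppose $y$ is more than $4$ away from every issued model. If the decoded seed was used in a query, then $y$ is rejected unless $\mathsf{Bad}$ occurs.

To bound acceptance with an unused seed $r$, replace only the PRF by a random function. Then $\theta_r$ is uniform and independent of $y$ and $\Xi_r$. The cosines are independent with mean zero, so $y$ passes with probability at most $e^{-\ell/8}$. ∎

## 6 Lower Bounds

### 6.1 Three attacks

Let $Z=\frac{\Lambda\Delta}{\sqrt\lambda}\{\pm1\}^\lambda$, padded with zeros to dimension $d$. We call its elements *labels*. Labels that differ in more than $\lambda/4$ places are more than $\Lambda\Delta$ apart. By Hoeffding's inequality, a uniform label is this far from any fixed label except with probability $e^{-\lambda/8}$.

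An *extractor* is an efficient procedure that, given a model $(x,z)$, either fails or returns a point $c$. It may succeed only if $z\in Z$ and $\|c-x\|\le\Delta$. It may use the specification and the training oracle, but not the key. It yields three adversaries, each of which requests one model and runs the extractor on it:

1. The *distinguisher* reports whether extraction succeeded.
2. The *remover* outputs $(c,z)$.
3. The *forger* outputs $(c,z')$ for a uniform label $z'$.

Let $\mu$ be $e^{-\lambda/8}$ plus the sum of their advantages in the three games of Definition 4.2. For a key $\mathsf{sk}$, let $\operatorname{acc}(c,z)$ be the probability that the verifier accepts $(c,z)$. Put $p(c)=\mathbb E_{z\in Z}\operatorname{acc}(c,z)$ and
$$\mathcal R_{\mathsf{sk}}=\{(c,z):\operatorname{acc}(c,z)\ge1/2,\ p(c)\le\sqrt\mu\}.$$

**Lemma 6.1.** *Every $c$ is related by $\mathcal R_{\mathsf{sk}}$ to at most a $2\sqrt\mu$ fraction of labels. Suppose extraction succeeds with probability $p_0$ on an ordinary model. Then on a fingerprinted model, it succeeds with $(c,z)\in\mathcal R_{\mathsf{sk}}$ with probability at least $p_0-4\sqrt\mu$.*

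*Proof.* The first claim is Markov's inequality. For the second, we may assume $\mu\le1$.

By the bound on the distinguisher, extraction succeeds with probability at least $p_0-\mu$. By the bound on the remover, it succeeds with $\operatorname{acc}(c,z)<1/2$ with probability at most $2\mu$. By the bound on the forger, $\mathbb E[\mathbf 1_{\rm success}\,p(c)]\le\mu$. So it succeeds with $p(c)>\sqrt\mu$ with probability at most $\sqrt\mu$. The remaining probability is at least $p_0-3\mu-\sqrt\mu$. ∎

### 6.2 Black-box schemes

**Theorem 6.2.** *Let $\Lambda\le L/4$. There is an $L$-stable training algorithm with a simulatable oracle, and an extractor, such that every black-box scheme making at most $Q$ evaluations of $H$ per model has*
$$\mu\ge\frac{\exp(-2-8n\Lambda/L)}{(2Q+6)^2}.$$
*Consequently, for any $\Delta$, $\Lambda$ and $L$, a $(\Delta,\Lambda)$-secure black-box scheme for $L$-stable training exists only if $n\Lambda/L=\omega(\log\lambda)$.*

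*Proof.* Take a Poisson process of *centers* in $\mathbb R^n$, with one center per ball of radius $\Delta$ in expectation. Give each center $c$ an independent uniform label $z_c$. On input $x$, the oracle returns the centers within distance $\Delta$ of $x$, with their labels.

This oracle is simulatable. On each query, draw a $\mathrm{Poisson}(1)$ number of uniform points in the ball, discard those lying in previously queried balls, and label the rest. Return them together with the known centers in the ball.

Let $r_1(x)\le r_2(x)$ be the distances to the two nearest centers, each capped at $\Delta$. Let $c(x)$ be a nearest center. With $\rho=2\Lambda\Delta/L$, training sets $w=0$ and
$$H(x)=\min\Big\{1,\frac{r_2(x)-r_1(x)}{\rho}\Big\}\,z_{c(x)}.$$
One oracle query evaluates $H$, since $H(x)=0$ when the ball contains no center. The functions $r_1$ and $r_2$ are $1$-Lipschitz, and labels have norm $\Lambda\Delta$. So $H$ is $L$-Lipschitz on each Voronoi cell. It vanishes on cell boundaries, so it is $L$-Lipschitz everywhere.

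Given $(x,z)$, the extractor returns $c$ if the oracle's answer at $x$ is exactly one center $c$ and $z=z_c$. On an ordinary model, this happens when the ball contains exactly one center and that center is within $\Delta-\rho$ of $x$. Hence
$$p_0=e^{-1}(1-2\Lambda/L)^n\ge\exp(-1-4n\Lambda/L).$$

The relation $\mathcal R_{\mathsf{sk}}$ is independent of the oracle. The fingerprinter and the extractor together make at most $Q+1$ queries, each of which reveals at most one new center in expectation. A new label is uniform given the key, the past and the position of its center. Thus some revealed pair lies in $\mathcal R_{\mathsf{sk}}$ with probability at most $2\sqrt\mu\,(Q+1)$. Lemma 6.1 gives $p_0\le(2Q+6)\sqrt\mu$, which is the claimed bound.

If $n\Lambda/L$ is not $\omega(\log\lambda)$, it is $O(\log\lambda)$ along an infinite sequence of $\lambda$. Along that sequence, $\Lambda\le L/4$ eventually holds because $n\ge\lambda$, and $\mu$ is at least an inverse polynomial. One of the three adversaries then has non-negligible advantage. ∎

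Theorems 5.5 and 6.2 together prove Theorem 1.1.

### 6.3 Arbitrary schemes

**Theorem 6.3.** *Under Assumption 3.3, if $n^{3/2}\Lambda/L=O(\log\lambda)$, there is an $L$-stable PPT training algorithm with no $(\Delta,\Lambda)$-secure scheme. The algorithm uses no oracle, and its base weights and head are polynomially bounded.*

*Proof.* Tile $\mathbb R^n$ by cubes of side $b=2\Delta/\sqrt n$, centered at the points $bj$ for $j\in\mathbb Z^n$. Every point is within distance $\Delta$ of the center of its cube.

The specification is a hash key $\mathsf{hk}$. If $\|j\|_\infty<2^\lambda$, let $z_j\in Z$ be the label whose signs are $\mathsf{Hash}_{\mathsf{hk}}(j)$. Otherwise let $z_j=0$. Put $\rho=\Lambda\Delta/L$. For $x$ in cube $j$, at distance $r(x)$ from its boundary, define
$$H(x)=\min\{1,r(x)/\rho\}\,z_j.$$
As before, $H$ is $L$-Lipschitz. Training draws $w$ uniformly from $[0,b)^n$, so the position of $x$ within its cube is uniform.

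The three adversaries choose a random $\mathsf{hk}$. Given $(x,z)$ with $x$ in cube $j$, the extractor returns $bj$ if $z=z_j\in Z$. The index $j$ is out of range with negligible probability. Since $\sqrt n\Lambda/L=o(1)$,
$$p_0\ge(1-\sqrt n\Lambda/L)^n-\mathrm{negl}(\lambda)\ge\exp(-2n^{3/2}\Lambda/L)-\mathrm{negl}(\lambda)\ge\lambda^{-O(1)}.$$

Suppose a secure scheme exists, so that $\mu$ is negligible. The keys $\mathsf{sk}$ and $\mathsf{hk}$ are independent. By Lemma 6.1 and averaging, for each $\lambda$ we can fix $\mathsf{sk}$ so that fingerprinting with a random $\mathsf{hk}$ yields $(bj,z_j)\in\mathcal R_{\mathsf{sk}}$ with inverse-polynomial probability.

This relation does not depend on $\mathsf{hk}$, which the verifier does not receive. It relates each input to a negligible fraction of outputs. Running $\mathsf{FP}$ with the fixed key and outputting $j$ therefore violates Assumption 3.3. ∎

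### 6.4 Discussion

All three attacks use one issued model and no verification queries. The remover only rounds the body to a nearby point, which in Theorem 6.3 is ordinary quantization. The forger also attaches a random head. The obstruction is therefore present for very mild adversaries.

Two limitations remain. Our bound for arbitrary schemes is weaker than the black-box threshold by a factor $\sqrt n$, because it uses cubes in place of balls. Our construction makes $O(n^{16})$ evaluations of $H$, and we have not determined how few suffice near the threshold.

## References

- [AACD+25] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. "Ideal pseudorandom codes". STOC 2025.
- [BGIR+12] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, K. Yang. "On the (im)possibility of obfuscating programs". J. ACM, 2012.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
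- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. "Continuous LWE". STOC 2021.
- [Bur88] D. Burkholder. "Sharp inequalities for martingales and stochastic integrals". Astérisque 157–158, 1988.
- [CCGG+98] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. "Approximating a finite metric by a small number of tree metrics". FOCS 1998.
- [CCRR18] R. Canetti, Y. Chen, L. Reyzin, R. Rothblum. "Fiat-Shamir and correlation intractability from strong KDM-secure encryption". EUROCRYPT 2018.
- [CGH04] R. Canetti, O. Goldreich, S. Halevi. "The random oracle methodology, revisited". J. ACM, 2004.
- [CGZ26] R. Canetti, S. Goldwasser, O. Zamir. "Proofs of ownership for machine learning models". arXiv:2606.30423.
- [Cla70] J. M. C. Clark. "The representation of functionals of Brownian motion by stochastic integrals". Ann. Math. Statist., 1970.
- [CW01] B. Chen, G. Wornell. "Quantization index modulation". IEEE Trans. Inf. Theory, 2001.
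- [EMM20] O. Etesami, S. Mahloujifar, M. Mahmoody. "Computational concentration of measure: optimal bounds, reductions, and more". SODA 2020.
- [GG25] S. Ghentiyala, V. Guruswami. "New constructions of pseudorandom codes". RANDOM 2025.
- [GGM86] O. Goldreich, S. Goldwasser, S. Micali. "How to construct random functions". J. ACM, 1986.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. "A pseudorandom generator from any one-way function". SIAM J. Comput., 1999.
- [HLA02] N. Hopper, J. Langford, L. von Ahn. "Provably secure steganography". CRYPTO 2002.
- [KORW08] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. "Spherical cubes and rounding in high dimensions". FOCS 2008.
- [LS26] H. Lin, K. Shahabi. "A cryptographic perspective on fingerprinting machine learning model weights". Manuscript, October 2026.
- [LSS26] H. Lin, K. Shahabi, M. J. Song. "Unforgeable watermarks for language models via robust signatures". CRYPTO 2026; arXiv:2602.15323.
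- [RR07] A. Rahimi, B. Recht. "Random features for large-scale kernel machines". NIPS 2007.
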